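\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\g}{{\mathfrak g}}
\newcommand{\n}{{\mathfrak n}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bT}{{\mathbf T}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\dhe}{d_{\rm H}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\LARGE\bf When Is the Banana Gaussian? A Criterion for Error Propagation on Lie Groups with Applications to IMU Preintegration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant filters and preintegrated factors model errors as Gaussians in exponential coordinates, with a covariance $\Sigma$ given by a Riccati equation. We show that the accuracy of this model is governed by one number $\kappa$, the norm of the Lie bracket in the Mahalanobis metric of $\Sigma$ (assumed invertible). For every group affine system with independent Gaussian noises, the Hellinger distance to the true law is at most $\sqrt{3/32}\,\kappa+C\kappa^2$. The leading constant is optimal, and $C$ does not depend on the group, its dimension, the inputs or the horizon. Conversely, for white noise, a known initial state and small $\Sigma$, on any fixed group with no central circle, the total variation distance is at least $c\min(\kappa^2,1)$. For an inertial measurement unit (IMU) with known biases and isotropic white noises, we deduce which motions can break the model and, at constant specific force, when this happens. For such IMUs we also prove that a correction computed from $\Sigma$ alone gives the true covariance for every motion, with a relative error bounded by a constant times the attitude uncertainty, as long as the latter is at most one radian.
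\end{abstract}

Most estimators on Lie groups describe their error by a Gaussian in exponential coordinates, also called a concentrated Gaussian. Long et al.\ \cite{long} argued that the banana shaped cloud of a wheeled robot is such a Gaussian, and the same model underlies \cite{wang06,barfoot}. Barrau and Bonnabel \cite{BB20} brought it to inertial navigation through the group $SE_2(3)$ and the log-linearity of group affine systems \cite{BB17}. They proved that the model is exact for noise free sensors, and they wrote the noisy error as an exact product of exponentials. For the claim that this product is still nearly Gaussian, they relied on a first order expansion and a simulation.

Work on this question has mostly expanded moments in powers of the noise. Higher order covariance formulas appear in \cite{wang08,barfoot}, and for IMUs in \cite{brossard}, where an example shows variance leaking into a direction that the Riccati equation misses. Exact moment equations are derived in \cite{ye} and then truncated, without an error analysis. The third moment lost by a Gaussian replacement is studied in \cite{higher}. To our knowledge, no bound on the distance between the two laws is known that holds uniformly over motions, horizons and shapes of the covariance. Uniformity is the real issue, because an inertial covariance becomes very anisotropic with time. The closest uniform result we know is geometric. For left-invariant metrics on $SU(2)$, Eldredge, Gordina and Saloff-Coste \cite{EGS} locate the scale at which volume growth passes from Euclidean to Heisenberg type, and deduce heat kernel bounds up to constants. In our notation that scale is $\kappa\asymp1$.

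In this paper we answer the question using only the matrix $\Sigma$ that the filter already computes. Our main contributions are the following.
\begin{itemize}
\item We bound the Hellinger distance between the true law and the concentrated Gaussian by $\sqrt{3/32}\,\kappa+C\kappa^2$ on every Lie group, with a universal $C$ and an optimal leading constant (Theorem \ref{thm:upper}).
\item We prove a converse for white noise and a known initial state, which is the setting of preintegration, on groups with no central circle. As $\Sigma\to0$, the model becomes exact if and only if $\kappa\to0$. If $\kappa$ stays away from zero, no retuning of the mean and covariance repairs it (Theorem \ref{thm:lower}).
\item For IMUs with known biases and isotropic white noises, we give a corrected covariance that is accurate for every motion while the attitude error is small, however large $\kappa$ is (Theorem \ref{thm:imu}).
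\end{itemize}
As secondary contributions, we bound the effect of Gaussian factors on the posterior of a smoother, we identify the critical motions of such an IMU, and we compute the horizon of the Gaussian model at constant specific force. The model can fail completely while the attitude error is arbitrarily small.

Section \ref{sec1} introduces the error models and $\kappa$. Section \ref{sec2} proves that a small $\kappa$ is sufficient, and Section \ref{sec3} that it is necessary. Section \ref{sec4} treats IMU preintegration.

\section{A bracket number for noisy group affine systems}\label{sec1}

\subsection{Mathematical Preliminary}

Let $G$ be a connected Lie group with Lie algebra $\g\simeq\RR^d$, and let $\ad_xy=[x,y]$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\norm{X}_q=(\EE|X|^q)^{1/q}$. The total variation and Hellinger distances are
$$\dtv(\mu,\nu)=\sup_O|\mu(O)-\nu(O)|,\qquad \dhe(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2 .$$
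For probability measures $\dtv\le\dhe\le\sqrt2$. Both distances decrease under measurable maps and are lower semicontinuous under weak convergence. Moreover $\dhe^2$ is subadditive over product measures, and $\dhe$ is the supremum of its values on finite partitions.

\subsection{The Error Models}

In discrete time, the error $\bE_k=\bar\bT_k^{-1}\bT_k$ of a noisy group affine system obeys $\bE_{k+1}=\Psi_k(\bE_k)\exp(\eta_k)$, where $\Psi_k$ is an automorphism of $G$ with differential $F_k$. Let $\bE_0=\exp(\xi_0)$, and let $\xi_0$ and the $\eta_k$ be independent centered Gaussians. Iterating $\Psi_k(\exp x)=\exp(F_kx)$ gives the accumulation formula of \cite{BB20}, in which the final error reads
\begin{equation}\label{P}
\bE=\exp(Z_1)\cdots\exp(Z_n),\qquad Z_i\sim\mathcal N(0,S_i)\text{ independent},\qquad \Sigma=\textstyle\sum_iS_i .
\end{equation}
The $Z_i$ are the initial error and the noises, transported to the final time. The $S_i$ may be singular. The matrix $\Sigma$ is the output of the Riccati recursion $\Sigma_{k+1}=F_k\Sigma_kF_k^T+\operatorname{Cov}\eta_k$.

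With white noise and a known initial state, the same transport gives $\bE=\bE_T$, where
\begin{equation}\label{W}
d\bE_t=\bE_t\circ dZ_t,\qquad \bE_0=Id,\qquad \Sigma_t=\operatorname{Cov}Z_t,\qquad\Sigma=\Sigma_T .
\end{equation}
Here $\circ$ is the Stratonovich differential and $Z_t$ is the integral of a deterministic square integrable matrix against a Brownian motion. The solution of \eqref{W} is the limit in probability of the products \eqref{P} of the increments of $Z$ along finer and finer subdivisions \cite{HL}.

We regard \eqref{P} and \eqref{W} as general models, with arbitrary $S_i$ or $\Sigma_t$. In both, $\mu$ denotes the law of $\bE$. The concentrated Gaussian $\nu$ is the law of $\exp(Z)$, where $Z=\sum Z_i$ or $Z=Z_T$, so that $Z\sim\mathcal N(0,\Sigma)$.

\subsection{The Bracket Number}

For independent $x\sim\mathcal N(0,P)$ and $y\sim\mathcal N(0,P')$, set
$$B(P,P')=\EE\,[x,y][x,y]^T,\qquad K(P)=\EE\,\ad_x^2 .$$
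The map $B$ is bilinear and symmetric, and $K$ is linear.

\begin{dfn}[Bracket number]
For an invertible covariance $\Sigma=\sum_ix_ix_i^T$, define $\kappa\ge0$ by
\begin{equation}\label{kappa}
\boxed{\ \kappa^2=\tr\big(\Sigma^{-1}B(\Sigma,\Sigma)\big)=\sum_{i,j}[x_i,x_j]^T\,\Sigma^{-1}\,[x_i,x_j].\ }
\end{equation}
\end{dfn}
One may take for $x_i$ the columns of a Cholesky factor. The number $\kappa$ does not depend on the basis of $\g$ and is invariant under automorphisms. In a basis where $\Sigma=I$ we have $\kappa=\norm{\ad_Z}_2$ and $|\ad_x|\le\kappa|x|$.

To see why only the final covariance matters, consider the second order term of $\log\bE_t$ in \eqref{W}, namely $A_t=\frac12\int_0^t[Z_s,dZ_s]$. The variable $A=A_T$ is centered and uncorrelated with $Z$. By the It\^o isometry and the symmetry of $B$,
\begin{equation}\label{area}
\EE\,AA^T=\tfrac14\int_0^TB(\Sigma_t,d\Sigma_t)=\tfrac18B(\Sigma,\Sigma).
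\end{equation}
The history of the noise has dropped out.

\section{A small bracket number is sufficient}\label{sec2}

In this section $\Sigma$ is invertible and we use a basis in which $\Sigma=I$. The letters $C$ and $c_0$ denote universal constants.

\subsection{A Dimension Free Moment Bound}

We use two classical facts on Hilbert space valued variables. A centered Gaussian satisfies $\norm X_q\le\sqrt q\,\norm X_2$ for $q\ge2$. Martingale differences satisfy
\begin{equation}\label{burk}
\textstyle\norm{\sum_jD_j}_4\le3\big(\sum_j\norm{D_j}_4^2\big)^{1/2},
\end{equation}
by the inequalities of Burkholder \cite{burkholder} and Minkowski. The next bound is in the spirit of \cite{huang}.

\begin{prop}\label{prop:mom}
In model \eqref{P}, let $(Z_i')$ be an independent copy of $(Z_i)$. Let $X_i=\alpha Z_i+\alpha'Z_i'$ with $\alpha,\alpha'\in\mathbb C$, and $a=|\alpha|+|\alpha'|$. If $a\kappa\le c_0$, then for every $i$, every $s\in[0,1]$ and every deterministic matrix $P$,
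$$\norm{(e^{\ad_{X_1}}\cdots e^{\ad_{X_{i-1}}}e^{s\ad_{X_i}}-I)P}_4\le Ca\,\norm{\ad_ZP}_2 .$$
\end{prop}

\paragraph{Proof}
Denote the exponents by $H_1,\dots,H_i$ and the partial products by $U_0=I,\dots,U_i$. Let $\kappa_j=\norm{\ad_{Z_j}}_2$, $p_j=\norm{\ad_{Z_j}P}_2$ and $p=\norm{\ad_ZP}_2$. Then $\sum\kappa_j^2=\kappa^2$ and $\sum p_j^2=p^2$. For $c_0\le1$ the Gaussian bound gives $\norm{e^{|H_j|}}_8\le C$. As $H_j$ has a symmetric law, it follows that
$$\norm{(e^{H_j}-I)P}_4\le Cap_j,\qquad |\EE(e^{H_j}-I)P|=|\EE(\cosh H_j-I)P|\le Ca^2\kappa_jp_j .$$
Let $m<\infty$ be the largest $L^4$ norm of the operator norms of the $U_j$. Split $(U_k-I)P=\sum_{j\le k}U_{j-1}(e^{H_j}-I)P$ into a martingale and a drift. By \eqref{burk} and Cauchy--Schwarz,
$$\norm{(U_k-I)P}_4\le Cm(ap+a^2\kappa p)\le Cmap .$$
Taking $P=I$ gives $m\le1+Cma\kappa$. Hence $m\le2$ if $c_0$ is small enough. $\blacksquare$

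\subsection{The Upper Bound}

\begin{thm}[Accuracy of the concentrated Gaussian]\label{thm:upper}
There is a universal constant $C$ such that, for every $G$ and every model \eqref{P} or \eqref{W} with $\Sigma$ invertible,
\begin{equation}\label{upper}
\boxed{\ \dtv(\mu,\nu)\le\dhe(\mu,\nu)\le\sqrt{3/32}\;\kappa+C\kappa^2 .\ }
\end{equation}
The constant $\sqrt{3/32}\approx0.306$ cannot be lowered.
\end{thm}

\paragraph{Proof}
By lower semicontinuity it suffices to treat \eqref{P}. Since $\dhe\le\sqrt2$, we may assume $\kappa\le c_0/6$. If $\kappa=0$ the group is abelian and $\mu=\nu$, so let $\kappa>0$. We join the two laws by a path, and bound its length with the integration by parts of Malliavin calculus \cite{nualart}.

\emph{Step 1: the path.} Write $Z_i=S_i^{1/2}w_i$, with $w=(w_1,\dots,w_n)$ standard Gaussian. Let $\nabla$ be the gradient in $w$. For $\lambda\in[0,1]$ set
$$\gamma_\lambda=\gamma'_\lambda\gamma''_\lambda,\qquad \gamma'_\lambda=\exp((1-\lambda)Z),\qquad \gamma''_\lambda=\exp(\lambda Z_1)\cdots\exp(\lambda Z_n).$$
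Then $\gamma_0\sim\nu$ and $\gamma_1\sim\mu$. The map $\iota y=(S_i^{1/2}y)_i$ is an isometry of $\RR^d$ into $\RR^{nd}$. Moving $w$ along $\iota y$ moves $Z_i$ along $S_iy$, and $Z$ along $y$. Put $U_i=e^{\lambda\ad_{Z_1}}\cdots e^{\lambda\ad_{Z_i}}$. The formula for the differential of $\exp$ gives
$$(\gamma'_\lambda)^{-1}(\partial_\lambda\gamma_\lambda)(\gamma''_\lambda)^{-1}=Y,\qquad(\gamma'_\lambda)^{-1}(\partial_{\iota y}\gamma_\lambda)(\gamma''_\lambda)^{-1}=My,$$
where
$$Y=\sum_i(U_{i-1}-I)Z_i,\qquad M=\int_0^1\Big((1-\lambda)e^{-s(1-\lambda)\ad_Z}+\lambda\sum_iU_{i-1}e^{s\lambda\ad_{Z_i}}S_i\Big)ds .$$
So wherever $M$ is invertible, every smooth function $h$ on $G$ satisfies
\begin{equation}\label{transport}
\partial_\lambda h(\gamma_\lambda)=(\iota M^{-1}Y)\cdot\nabla\big(h(\gamma_\lambda)\big).
\end{equation}

\emph{Step 2: estimates.} Let $A=\frac12\sum_{j<i}[Z_j,Z_i]$. We claim that for $\lambda\in[0,1]$,
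\begin{gather}
\norm{M-I}_4+\norm{\nabla M}_4+\norm{\partial_\lambda M}_4+\norm Y_4+\norm{\nabla Y}_4\le C\kappa,\label{est1}\\
\norm{Y-2\lambda A}_4+\norm{\nabla(Y-2\lambda A)}_4\le C\kappa^2.\label{est2}
\end{gather}
Both $Y$ and $M$ are entire in $(\lambda,w)$. Evaluate them at complex $\lambda$ and at $w+\zeta w'$, where $w'$ is an independent copy of $w$ and $|\zeta|\le1$. Note that $\sum_i\norm{\ad_ZS_i^{1/2}}_2^2=\kappa^2$.

The terms of $Y$ are martingale differences. By conditioning on the past, the $i$-th has $L^4$ norm at most $C\norm{(U_{i-1}-I)S_i^{1/2}}_4$. Proposition \ref{prop:mom} and \eqref{burk} thus give $\norm Y_4\le C|\lambda|\kappa$ for $|\lambda|\le c_0/(2\kappa)$.

Since $\iota$ is an isometry, $|\sum_iN_iS_i|^2\le\sum_i|N_iS_i^{1/2}|^2$ for all matrices $N_i$. Together with $\sum S_i=I$ and Proposition \ref{prop:mom}, this gives $\norm{M-I}_4\le C\kappa$ for $|\lambda|\le2$. For the first term of $M$, the proposition is applied to the single factor $Z$.

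For an entire function $F$, $|\nabla F(w)|^2$ is the mean over $w'$ of $|\partial_\zeta F(w+\zeta w')|^2$ at $\zeta=0$. The inequalities of Jensen and Cauchy therefore give $\norm{\nabla F}_4\le\sup_{|\zeta|=1}\norm{F(w+\zeta w')}_4$. With Cauchy's inequality in $\lambda$, this proves \eqref{est1}. Finally, the Taylor series of $Y$ in $\lambda$ starts with $2\lambda A$, and its $k$-th coefficient has $L^4$ norm at most $C\kappa(2\kappa/c_0)^{k-1}$, uniformly in $\zeta$. Summing over $k\ge2$ proves \eqref{est2}.

\emph{Step 3: integration by parts.} Let $\rho\in[0,1]$ be a fixed smooth function of $|M-I|$, equal to $1$ below $1/4$ and to $0$ above $1/2$. Set $u=\iota\rho M^{-1}Y$. In operator norm, $\rho M^{-1}-I$ is bounded by $C|M-I|$, and each of its derivatives is bounded by $C$ times the corresponding derivative of $M$. Hence \eqref{est1}, \eqref{est2} and H\"older's inequality give
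$$\norm{u-2\lambda\iota A}_2+\norm{\nabla(u-2\lambda\iota A)}_2\le C\kappa^2.$$
The Gaussian divergence $\delta(u)=w\cdot u-\operatorname{div}u$ is the adjoint of $\nabla$, and $\norm{\delta(u)}_2^2\le\norm u_2^2+\norm{\nabla u}_2^2$ \cite{nualart}. The variable $A$ lies in the second Wiener chaos, so $\norm{\nabla A}_2^2=2\norm A_2^2$. Also $\norm A_2^2=\frac14\sum_{j<i}\norm{[Z_j,Z_i]}_2^2\le\kappa^2/8$. Thus $\norm{\delta(u)}_2\le2\lambda\sqrt{3/8}\,\kappa+C\kappa^2$.

Define measures on $G$ by $m_\lambda(h)=\EE[\rho^2h(\gamma_\lambda)]$. For $h\in C_c^\infty(G)$ all the functions involved grow at most exponentially in $w$. So we may differentiate, insert \eqref{transport} and integrate by parts:
\begin{equation}\label{score}
\frac{d}{d\lambda}m_\lambda(h)=\EE[\rho\,h(\gamma_\lambda)\,s_\lambda],\qquad s_\lambda=\delta(u)-\nabla\rho\cdot\iota M^{-1}Y+2\partial_\lambda\rho .
\end{equation}
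The last two terms of $s_\lambda$ are bounded by $C|\nabla M||Y|$ and $C|M-I||\partial_\lambda M|$. Therefore $\norm{s_\lambda}_2\le2\lambda\sqrt{3/8}\,\kappa+C\kappa^2$.

\emph{Step 4: length of the path.} Once integrated in $\lambda$, \eqref{score} is an equality of finite measures, so it holds for indicator functions. Let $(O_j)$ be a finite partition of $G$, and $p_j=m_\lambda(O_j)$. Cauchy--Schwarz gives $(\partial_\lambda p_j)^2\le p_j\,\EE[s_\lambda^2 1_{O_j}(\gamma_\lambda)]$. So the curve $(\sqrt{p_j})_j$ has speed at most $\norm{s_\lambda}_2/2$, and
$$\dhe(m_0,m_1)\le\tfrac12\int_0^1\norm{s_\lambda}_2\,d\lambda\le\sqrt{3/32}\,\kappa+C\kappa^2 .$$
Since $m_0\le\nu$, we have $\dhe(m_0,\nu)^2\le\EE(1-\rho^2)\le4^4\norm{M-I}_4^4\le C\kappa^4$. The same holds for $m_1$ and $\mu$. This proves \eqref{upper}.

\emph{Step 5: optimality.} Take $G=SL(2,\RR)$, with a basis such that $[e_1,e_2]=e_3$, $[e_2,e_3]=e_1$ and $[e_1,e_3]=e_2$. Let $Z_i=\tau w_ie_i$ for $i=1,2,3$, with scalar standard Gaussians $w_i$. Then $\kappa=\sqrt6\,\tau$ and, locally uniformly in $w$,
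$$\tau^{-1}\log\bE=w+\tfrac\tau2(w_2w_3,\,w_1w_3,\,w_1w_2)+O(\tau^2).$$
For $h\in C_c^\infty(\RR^3)$ let $h_\tau=h(\tau^{-1}\log\cdot)$. Integration by parts gives $\mu(h_\tau)-\nu(h_\tau)=\frac{3\tau}2\EE[h(w)w_1w_2w_3]+o(\tau)$. By Cauchy--Schwarz, the left side is at most $\dhe(\mu,\nu)\big(\mu(h_\tau^2)^{1/2}+\nu(h_\tau^2)^{1/2}\big)$. Let $\tau\to0$, and then let $h$ tend to $w_1w_2w_3$ in $L^2$. We get $\liminf\dhe/\kappa\ge3/(4\sqrt6)=\sqrt{3/32}$. $\blacksquare$

\subsection{Application to Smoothing}

\begin{prop}[Gaussian factors and the posterior]\label{prop:post}
Let each keyframe state $\bT_k$ be a function of $\bT_{k-1}$ and of an error of type \eqref{P} or \eqref{W} with bracket number $\kappa_k$. Assume $\bT_0$, whose law is arbitrary, and the errors are independent. Let $y$ be any observation drawn conditionally on the keyframe states. Let $\pi_y$ be the exact posterior of these states, and $\tilde\pi_y$ the posterior obtained with concentrated Gaussian errors. Then
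$$\EE\,\dtv(\pi_y,\tilde\pi_y)\le C\big(\textstyle\sum_k\kappa_k^2\big)^{1/2}.$$
\end{prop}

\paragraph{Proof}
Theorem \ref{thm:upper} and $\dhe\le\sqrt2$ give $\dhe\le C\kappa_k$ for each factor. By subadditivity, the two joint laws of the states and $y$ are within $C(\sum\kappa_k^2)^{1/2}$ in total variation. So are the two laws of $y$. By the triangle inequality, $\EE\,\dtv(\pi_y,\tilde\pi_y)$ is at most the sum of these two distances. $\blacksquare$

\section{A small bracket number is necessary}\label{sec3}

\subsection{An Algebraic Obstruction}

We shall see that the first correction to the covariance of $\log\bE$ in model \eqref{W} is
\begin{equation}\label{D}
D=\tfrac18B(\Sigma,\Sigma)+\tfrac1{12}\big(K(\Sigma)\Sigma+\Sigma K(\Sigma)^T\big).
\end{equation}
This is the sum over time of the one step corrections of \cite{wang08,barfoot}. Its two terms can have opposite signs, as they do on $SO(3)$. The key point is that they never cancel.

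\begin{prop}[Rigidity]\label{prop:rigid}
For each $d$ there is $c_d>0$ such that, for every real Lie algebra of dimension $d$ and every invertible $\Sigma$, we have $|D|\ge c_d\kappa^2$ in a basis where $\Sigma=I$.
\end{prop}

\paragraph{Proof}
For $\Sigma=I$, the Lie brackets on $\RR^d$ with $\kappa=1$ form a compact set, and $D$ is quadratic in the bracket. So it suffices to show that $D\ne0$ when $\g$ is not abelian. Write $\Sigma=\sum x_ix_i^T$, where the $x_i$ span $\g$. Pairing $D$ with a symmetric bilinear form $q$ gives
$$q(D)=\sum_{i,j}\Big(\tfrac18\,q([x_i,x_j],[x_i,x_j])+\tfrac16\,q([x_i,[x_i,x_j]],x_j)\Big).$$
If $D=0$, the same holds for the images of the $x_i$ in any quotient algebra. We may thus assume that all proper quotients of $\g$ are abelian. A Lie algebra that is not solvable has a simple quotient, so $\g$ is solvable or simple.

\emph{Solvable case.} The ideal $V=[\g,\g]$ lies in every nonzero ideal. Hence $[V,V]=0$, and $V$ is an irreducible module over the abelian algebra $\g/V$. So $V\simeq\RR$ or $\mathbb C$, and $[x,v]=\chi(x)v$ for $v\in V$, with $\chi$ real linear. If $\chi=0$, then $K=0$ and $D=B(\Sigma,\Sigma)/8\neq0$.

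Otherwise put $\chi_i=\chi(x_i)$, $m=\sum|\chi_i|^2>0$, and $v(y)=m^{-1}\sum_i\bar\chi_i[x_i,y]$. The map $v$ is the identity on $V$. The values $v_j=v(x_j)$ satisfy $\sum\bar\chi_jv_j=0$ by antisymmetry. The Jacobi identity reads $\chi(z)[x,y]=\chi(x)[z,y]-\chi(y)[z,x]$. Taking $z=x_i$ and summing against $\bar\chi_i$ gives $[x,y]=\chi(x)v(y)-\chi(y)v(x)$. With $q(x,y)=\operatorname{Re}\big(v(x)\overline{v(y)}\big)$ we obtain
$$q(D)=\Big(\frac m4+\frac16\operatorname{Re}\sum_i\chi_i^2\Big)\sum_j|v_j|^2\ \ge\ \frac m{12}\sum_j|v_j|^2>0 .$$

\emph{Simple case.} Take a Cartan decomposition $\g=\mathfrak k\oplus\mathfrak p$. It is orthogonal for an inner product in which $\ad_x$ is skew for $x\in\mathfrak k$ and symmetric for $x\in\mathfrak p$. Moreover $[\mathfrak k,\mathfrak k]$ and $[\mathfrak p,\mathfrak p]$ lie in $\mathfrak k$, and $[\mathfrak k,\mathfrak p]$ lies in $\mathfrak p$. If $\mathfrak p=0$, taking for $q$ the inner product gives $q(D)=-\frac1{24}\sum|[x_i,x_j]|^2<0$.

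If $\mathfrak p\ne0$, we use the minimal vector idea of Kempf and Ness \cite{KN}. Automorphisms $\Psi$ of $\g$ have determinant $\pm1$, so they form a closed set of matrices, on which $\sum|\Psi x_i|^2$ attains its minimum. Replace the $x_i$ by a minimizing image, which does not affect whether $D=0$. Write $x_i=k_i+p_i$. Stationarity along $e^{t\ad_p}$, for all $p\in\mathfrak p$, gives $\sum_i[k_i,p_i]=0$. Set
$$a_{ij}=[k_i,p_j],\qquad\alpha=\sum|a_{ij}|^2,\qquad\tau=\sum\langle a_{ij},a_{ji}\rangle,\qquad\beta=\sum|[p_i,p_j]|^2 .$$
Stationarity and the Jacobi identity yield
$$\sum\langle[k_i,k_j],[p_i,p_j]\rangle=\sum\langle[p_i,[k_i,k_j]],p_j\rangle=\sum\langle[k_i,[p_i,k_j]],p_j\rangle=\tau .$$
Let $q$ be the inner product of the $\mathfrak p$ components. The $\mathfrak p$ component of $[x_i,x_j]$ is $a_{ij}-a_{ji}$, and $q([x_i,[x_i,x_j]],x_j)=\langle[x_i,x_j],[p_i,p_j]-a_{ij}\rangle$. Since $|\tau|\le\alpha$,
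$$q(D)=\frac{\alpha-\tau}4+\frac{\beta+2\tau-\alpha}6=\frac{\alpha+\tau}{12}+\frac\beta6\ \ge\ \frac\beta6 .$$
The $p_i$ span $\mathfrak p$, so $\beta=0$ would make $\mathfrak p$ a nonzero abelian ideal. Hence $\beta>0$. $\blacksquare$

\subsection{The Lower Bound}

We say that $G$ has \emph{no central circle} if $\exp$ is injective on the center of $\g$. This holds for $SO(3)$, $SE(2)$, $SE(3)$, $SE_2(3)$ and all simply connected groups. Then $\exp$ is injective on the set $\Omega$ of those $x$ for which $\ad_x$ has spectral radius less than $\pi$. Indeed, if $\exp x=\exp y$ with $x,y\in\Omega$, then $e^{\ad_x}=e^{\ad_y}$ and so $\ad_x=\ad_y$. Thus $x-y$ is central and $\exp(x-y)=Id$.

We let $\log$ be the inverse map on $\exp\Omega$, and $0$ elsewhere. In model \eqref{W} we have $\bE_t=\exp\xi_t$ as long as $\xi_t$ stays in $\Omega$, where $\xi_0=0$ and
\begin{equation}\label{logsde}
d\xi_t=\psi(\ad_{\xi_t})\circ dZ_t,\qquad\psi(s)=\frac s{1-e^{-s}}=1+\frac s2+\frac{s^2}{12}+\cdots
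\end{equation}

\begin{thm}[Converse]\label{thm:lower}
Fix $G$ with no central circle, and a Euclidean norm on $\g$. There are $r,c>0$ such that every model \eqref{W} with $0<\Sigma\le rI$ satisfies
\begin{equation}\label{lower}
\boxed{\ \dtv(\mu,\nu)\ge c\min(\kappa^2,1).\ }
\end{equation}
Moreover, along any sequence of such models with $\Sigma\to0$:
\begin{itemize}
\item[(a)] if $\liminf\kappa>0$, the total variation distance from the law of $\log\bE$ to the set of all Gaussian laws on $\g$ has a positive lower limit;
\item[(b)] if $\kappa\to\infty$, then $\dtv(\mu,\nu)\to1$.
\end{itemize}
\end{thm}

\paragraph{Proof}
\emph{Step 1: small $\kappa$.} In this step constants depend only on $d$, and $0<\kappa\le1$. Take a basis where $\Sigma=I$, and change time so that $\tr\Sigma_t=t$. Cut off the coefficient of \eqref{logsde} smoothly between $|\kappa\xi|=1$ and $|\kappa\xi|=2$. Then $X=\kappa\xi$ solves $dX=\kappa\,\sigma(X)\circ dZ$, where all derivatives of $\sigma$ are bounded in terms of $d$. Such a solution is smooth in the prefactor $\kappa$, with derivatives bounded in every $L^q$ \cite{kunita}.

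The It\^o correction in \eqref{logsde} is $\frac1{12}K(d\Sigma_t)\xi_t$ to leading order. Taylor's formula thus gives $\xi_T=Z+A+A'+O(\kappa^3)$ in every $L^q$, where, with It\^o integrals,
$$A'=\tfrac12\int[A_t,dZ_t]+\tfrac1{12}\int[Z_t,[Z_t,dZ_t]]+\tfrac1{12}\int K(d\Sigma_t)Z_t .$$
Outside an event whose probability is $O(\kappa^q)$ for every $q$, both $|Z|$ and $\sup_t|\xi_t|$ are below $1/\kappa$. There $\log\bE=\xi_T$ and $\log\exp Z=Z$. So for each fixed $h\in C_c^\infty(\RR^d)$,
\begin{gather*}
\mu(h\circ\log)-\nu(h\circ\log)=\mathcal L(h)+O(\kappa^3),\\
\mathcal L(h):=\EE\big[\nabla h(Z)\cdot(A+A')+\tfrac12A^T\nabla^2h(Z)A\big].
\end{gather*}
We have $\EE A'Z^T=\frac1{12}\int\big(K(\Sigma_t)d\Sigma_t+K(d\Sigma_t)\Sigma_t\big)=\frac1{12}K(\Sigma)\Sigma$. With \eqref{area}, this shows that $\mathcal L$ takes the value $D_{ab}$ on the monomial $z_az_b$.

It remains to replace this monomial by a bounded function. The conditional expectations of $A+A'$ and $AA^T$ given $Z$ are polynomials of degrees at most $3$ and $4$. Integrating by parts, $\mathcal L(h)=\EE[h(Z)p(Z)]$ for some polynomial $p$ of degree at most $6$. No nonzero polynomial is orthogonal to $C_c^\infty$. So we can fix $h_{ab}\in C_c^\infty$, depending only on $d$, which has the same Gaussian inner products as $z_az_b$ with all polynomials of degree at most $6$. Then $\mathcal L(h_{ab})=D_{ab}$, whence $|D|\le C_d(\dtv(\mu,\nu)+\kappa^3)$. Proposition \ref{prop:rigid} now gives \eqref{lower} for $\kappa$ below some $\kappa_d>0$.

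\emph{Step 2: a nilpotent limit.} Consider a sequence of models with $\Sigma\to0$. We omit the index and pass to subsequences freely. Write $\Sigma=\sum_{i\le d}x_ix_i^T$, $M_i=\ad_{x_i}$ and $\mathcal A(P)=\sum M_iPM_i^T$. Following an idea from \cite{NSW}, enlarge $\Sigma$ by its iterated brackets:
$$\Sigma^*=\sum_{k\ge0}\mathcal A^k(\Sigma).$$
The series converges for small $\Sigma$. From now on use a basis, depending on the model, in which $\Sigma^*=I$. The identity $\Sigma^*=\Sigma+\mathcal A(\Sigma^*)$ becomes
\begin{equation}\label{lyap}
I=\textstyle\sum_ix_ix_i^T+\sum_iM_iM_i^T .
\end{equation}
So we may assume that the $x_i$ and the $M_i$ converge.

The trace of any nonempty product of the $M_i$ is independent of the basis, and therefore tends to $0$. Hence all elements of the associative algebra (without unit) generated by the limits of the $M_i$ are nilpotent. By Engel's theorem, any product of $d$ of them vanishes. Iterating \eqref{lyap} then shows that the limits of the vectors $M_{i_1}\cdots M_{i_k}x_j$, $0\le k<d$, span $\RR^d$.

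Each such vector $y$ is an iterated bracket, so $\ad_y$ is an iterated commutator of the $M_i$ and converges. Thus the bracket itself converges. Its limit is a nilpotent Lie algebra $\n$ generated by the limits $x_i^\infty$. Let $\Sigma^\infty=\lim\Sigma$. By \eqref{kappa} and \eqref{lyap},
\begin{equation}\label{alt}
\n\text{ abelian}\ \Rightarrow\ \kappa\to0,\qquad\qquad\Sigma^\infty\text{ invertible}\ \Rightarrow\ \kappa\text{ bounded}.
\end{equation}

\emph{Step 3: convergence of the laws.} Change time so that $\tr\Sigma_t=t\tr\Sigma$ on $[0,1]$. The paths $\Sigma_t$ are then uniformly Lipschitz, and we may assume they converge uniformly. So the process $Z_t$ converges in law to a Gaussian martingale $Z_t^\infty$. On each ball, $\ad_x$ converges uniformly to nilpotent matrices. The ball is therefore eventually contained in $\Omega$, and $\psi(\ad_x)$ converges on it with its derivatives.

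In $\n$, equation \eqref{logsde} has a unique global solution $\xi_t^\infty$, which is a finite sum of iterated Stratonovich integrals of $Z^\infty$. We now apply the stability theorem of \cite[Theorem 5.4]{KP} to the It\^o form of \eqref{logsde}, localized on balls. It gives convergence in law of the solutions when the coefficients converge locally uniformly, the drivers converge in law with uniformly bounded quadratic variations and drift variations, and the limit equation has a unique global solution. We obtain, in law,
$$\log\bE\to\xi_1^\infty,\qquad\log\exp Z\to Z_1^\infty .$$

\emph{Step 4: proof of (a) and of \eqref{lower}.} Suppose $\liminf\kappa>0$. By \eqref{alt}, $\n$ is not abelian. Choose a linear form $\ell$ vanishing on $[\n,[\n,\n]]$ but not on $[\n,\n]$. Then $\ell\xi_1^\infty=\ell Z_1^\infty+\ell A^\infty$, and by \eqref{area} the last term has variance $\frac18\sum\ell([x_i^\infty,x_j^\infty])^2>0$.

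Diagonalizing the second chaos, $\ell\xi_1^\infty=\sum_k\big(b_kw_k+\lambda_k(w_k^2-1)\big)$, with independent standard Gaussians $w_k$ and some $\lambda_k\ne0$. Its fourth cumulant is $48\sum\lambda_k^2(\lambda_k^2+b_k^2)>0$, so $\xi_1^\infty$ is not Gaussian. Weak limits of Gaussian laws are Gaussian, and the argument applies within every subsequence. This proves (a).

Lower semicontinuity also gives $\liminf\dtv(\mu,\nu)>0$. So there is no sequence with $\Sigma\to0$, $\kappa\ge\kappa_d$ and $\dtv(\mu,\nu)\to0$. Together with Step 1, this proves \eqref{lower}.

\emph{Step 5: proof of (b).} Suppose $\kappa\to\infty$. By \eqref{alt}, the range $U$ of $\Sigma^\infty$ is a proper subspace. It generates $\n$, so it is not a subalgebra. Choose $\ell$ vanishing on $U$ but not on $[U,U]$. Then $\ell Z_1^\infty=0$, while $\ell\xi_1^\infty$ is a finite sum of integrals
$$\mathcal S_k=\int_{t_1<\dots<t_k}m_k(\circ dZ^\infty_{t_1},\dots,\circ dZ^\infty_{t_k}),$$
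with $m_k$ multilinear and $\mathcal S_2=\ell A^\infty\ne0$. Take the largest $k$ with $\mathcal S_k\neq0$. The component of $\ell\xi_1^\infty$ in the $k$-th chaos is the corresponding It\^o integral. Its variance is $\int_{t_1<\dots<t_k}q(\dot\Sigma^\infty_{t_1},\dots,\dot\Sigma^\infty_{t_k})\,dt$, where $q(P_1,\dots,P_k)=\EE\,m_k(y_1,\dots,y_k)^2$ for independent $y_i\sim\mathcal N(0,P_i)$.

Suppose this variance is zero. As $q$ is multilinear, averaging over short consecutive intervals shows that the integrand vanishes at all points of differentiability $t_1\le\dots\le t_k$, ties included. Then $m_k$ vanishes on the product of the ranges of the $\dot\Sigma^\infty_{t_i}$. So every Stratonovich correction vanishes as well, and $\mathcal S_k=0$, a contradiction.

Thus $\ell\xi_1^\infty$ is a nonconstant element of a finite sum of Wiener chaoses, and such variables have no atoms \cite{shigekawa}. The laws of $\xi_1^\infty$ and $Z_1^\infty$ are therefore mutually singular, and (b) follows by lower semicontinuity. $\blacksquare$

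\begin{rem}[Both exponents occur]
In Step 5 of the proof of Theorem \ref{thm:upper}, $\dtv\asymp\kappa$. That example is also of type \eqref{W}, with noise injected along one axis at a time. For standard Brownian motion on the Heisenberg group, scaled by $\tau$, we have $\kappa^2=2\tau^2$ and $\tau^{-1}\log\bE=(w_1,w_2,w_3+\tau a)$. The L\'evy area $a$ is symmetric given $w$, so the first order term cancels and $\dtv\asymp\kappa^2$.
\end{rem}

\begin{rem}
No such converse holds for all products \eqref{P}. With a single factor, $\mu=\nu$ whatever $\kappa$ is. This is the noise free exactness proved in \cite{BB20}.
\end{rem}

\section{Application to IMU preintegration}\label{sec4}

\subsection{The Error of the Preintegrated Factor}

Write elements of $SE_2(3)$ as pairs $(R,u)$, where $u\in\RR^{3\times2}$ holds velocity and position. The product is $(R,u)(R',u')=(RR',u+Ru')$, and the bracket is
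$$[(\theta,y),(\theta',y')]=(\theta\times\theta',\ \theta_\times y'-\theta'_\times y).$$
We assume that biases are known, that the readings $\omega_t,a_t$ are given bounded inputs, and that the noises are white and isotropic, with densities $\sigma_g>0$ and $\sigma_a\ge0$. The factor $\Upsilon=(R,(V,X))$ starts at the identity and solves
$$dR=R\circ(\omega\,dt+\sigma_g\,dW)_\times,\qquad dV=R(a\,dt+\sigma_a\,dW'),\qquad dX=V\,dt,$$
with independent Brownian motions $W,W'$. By \cite{BB20}, this same factor serves on flat and on rotating Earth. Bars denote noise free values. The error is $\bE=\bar\Upsilon_T^{-1}\Upsilon_T$, and $\Sigma$ is the covariance of its linearization. We set
$$\varepsilon=\sigma_g\sqrt T,\qquad f_t=\bar R_ta_t,\qquad k_t=(1,\,T-t)^T .$$
Thus $\varepsilon$ is the attitude uncertainty per axis, and $f_t$ is the specific force in a nonrotating frame.

All our statements are invariant under automorphisms, and we use two of them. Conjugation by $(\bar R_T,0)$ turns $\bE$ into $(Q_T,u)$, with $Q=R\bar R^T$ and $u=(V_T-\bar V_T,X_T-\bar X_T)$. Let $d\theta=\sigma_g\bar R\,dW$ and $dn=\sigma_a\bar R\,dW'$, which are independent isotropic Brownian motions. Then $dQ=Q\circ d\theta_\times$ and
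$$u=\int_0^T(Q_t-I)f_tk_t^Tdt+\int_0^TQ_t\,dn_t\,k_t^T=\int_0^TdQ_t\,c_t+\int_0^TQ_t\,dn_t\,k_t^T,$$
where $c_t=\int_t^Tf_sk_s^Tds$. Conjugation by a translation $(I,m)$ replaces $u$ by $u-(Q_T-I)m$, that is, $c_t$ by $c_t-m$. So we may assume
\begin{equation}\label{center}
\dot c_t=-f_tk_t^T,\qquad\int_0^Tc_t\,dt=0,\qquad u=\int_0^TQ_t\circ dy_t,\qquad dy=d\theta_\times c+dn\,k^T .
\end{equation}
This is model \eqref{W} with $Z=(\theta,y)$. Because $c$ has zero mean, $\theta_T$ and $y_T$ are independent, and $\Sigma=\operatorname{diag}(\varepsilon^2I_3,\Lambda)$.

Let $L_i=(e_i)_\times$, and view $\Lambda$ as a quadratic form in $P\in\RR^{3\times2}$. Then $\Lambda=\sigma_g^2\Lambda_g+\sigma_a^2\Lambda_a$, where
$$\Lambda_g(P)=\sum_j\int_0^T\langle P,L_jc_t\rangle^2dt,\qquad\Lambda_a(P)=\int_0^T|Pk_t|^2dt .$$
For any such form put $\tilde\Lambda(P)=\sum_i\Lambda(L_iP)$. The bracket formula gives, the second equality holding when $\Lambda$ is invertible,
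\begin{equation}\label{imuB}
B(\Sigma,\Sigma)=\operatorname{diag}(2\varepsilon^4I_3,\ 2\varepsilon^2\tilde\Lambda),\qquad\kappa^2=\varepsilon^2\big(6+2\tr(\Lambda^{-1}\tilde\Lambda)\big).
\end{equation}
So $\kappa$ is the attitude uncertainty times a measure of the anisotropy of $\Lambda$. Finally, the identity $L_i^TL_j=\delta_{ij}I-e_je_i^T$ yields
\begin{equation}\label{tilde}
\tilde\Lambda_a=2\Lambda_a,\qquad\tilde\Lambda_g(P)=\int_0^T\big(|c_tP^T|^2+(\tr c_tP^T)^2\big)dt .
\end{equation}

\subsection{A Covariance Valid for Every Motion}

The form $\Lambda_g$ sees only the skew part of $c_tP^T$, whereas $\tilde\Lambda_g$ sees all of it. For this reason the second order term controls all higher ones, even when the first order term does not.

\begin{thm}[Corrected covariance]\label{thm:imu}
In the IMU model above, let $\xi=\log\bE$ and
\begin{equation}\label{plus}
\boxed{\ \Sigma^+=\Sigma+\tfrac18B(\Sigma,\Sigma).\ }
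\end{equation}
There is a universal $C$ such that, for all inputs, all $\sigma_a\ge0$ and all $\sigma_g,T$ with $\varepsilon\le1$,
$$(1-C\varepsilon)\Sigma^+\le\EE\,\xi\xi^T\le(1+C\varepsilon)\Sigma^+,\qquad(\EE\xi)(\EE\xi)^T\le C\varepsilon^2\Sigma^+ .$$
In particular, if $\Sigma$ is invertible, then $\EE\,\xi^T\Sigma^{-1}\xi=(9+\kappa^2/8)(1+O(\varepsilon))$.
\end{thm}

\paragraph{Proof}
By \eqref{area}, $Z+A$ is centered with covariance $\Sigma^+$. It therefore suffices to prove, for every $\ell=(\lambda,P)\in\RR^3\times\RR^{3\times2}$,
\begin{equation}\label{rest}
\norm{\ell^T(\xi-Z-A)}_2\le C\varepsilon\,\big(\ell^TB(\Sigma,\Sigma)\ell\big)^{1/2}.
\end{equation}
The martingale $y_tP^T$ has total quadratic variation
$$N^2=2\sigma_g^2\int|c_tP^T|^2dt+3\sigma_a^2\int|Pk_t|^2dt .$$
By \eqref{imuB} and \eqref{tilde}, $\ell^TB(\Sigma,\Sigma)\ell\ge2\varepsilon^4|\lambda|^2+\varepsilon^2N^2$.

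Below, $O(\cdot)$ refers to any fixed $L^q$ norm, with constants depending only on $q$. We have $\xi=(\phi,J(\phi)^{-1}u)$, where $\phi=\log Q_T$ and $J(\phi)=\int_0^1e^{s\phi_\times}ds$. The matrix $J(\phi)^{-1}$ is smooth on $|\phi|\le\pi$. Step 1 of the proof of Theorem \ref{thm:lower}, applied to $SO(3)$, gives for $t\le T$
\begin{gather*}
\phi=\theta_T+\tfrac12\int\theta\times d\theta+O(\varepsilon^3),\qquad Q_t=I+(\theta_t)_\times+O(\varepsilon^2),\\
J(\phi)^{-1}=I-\tfrac12(\theta_T)_\times+O(\varepsilon^2).
\end{gather*}
So the rotation contributes $O(\varepsilon^3|\lambda|)$ to \eqref{rest}.

Since $\int c\,dt=0$, the It\^o form of \eqref{center} is $u=\int Q\,dy-\sigma_g^2\int(Q-I)c\,dt$. After multiplication by $P^T$, the last term is $O(\varepsilon^2N)$ by Cauchy--Schwarz. By Burkholder's inequality, so is $\int(Q-I-\theta_\times)\,dy\,P^T$. Hence
$$J(\phi)^{-1}uP^T=\Big(y_T+\int\theta_\times dy-\tfrac12(\theta_T)_\times y_T\Big)P^T+O(\varepsilon^2N).$$
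It\^o's formula gives $(\theta_T)_\times y_T=\int(\theta_\times dy+d\theta_\times y)$, as the covariation $-2\sigma_g^2\int c\,dt$ is zero. The parenthesis thus equals $y_T+\frac12\int(\theta_\times dy-d\theta_\times y)$, which is the translation part of $Z+A$. Taking traces, the translation contributes $O(\varepsilon^2N)$ to \eqref{rest}. $\blacksquare$

\begin{rem}
The fourth order scheme of \cite{brossard} contains terms of this kind and updates them at each sample. Formula \eqref{plus} is applied once, at the end, and its error bound holds however large $\kappa$ is. It corrects the covariance only. By Theorem \ref{thm:lower}(a), it does not make the law Gaussian.
\end{rem}

\subsection{Critical Motions and the Gaussian Horizon}

Let $\sigma_a>0$, so that $\Sigma$ is invertible. The dilations $(R,u)\mapsto(R,su)$ are automorphisms, and they make $\Lambda$ as small as we like. Hence Theorem \ref{thm:lower} only requires $\varepsilon$ to be small. For $\varepsilon$ below a universal threshold, and for all motions,
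$$c\min(\kappa^2,1)\le\dtv(\mu,\nu)\le C\kappa$$
with universal constants. It remains to evaluate $\kappa$. We call a motion \emph{critical} if there is a nonzero affine function $p:[0,T]\to\RR^3$ with $f_t\times p(t)=0$ almost everywhere.

\begin{prop}[Critical motions]
Fix $T$ and a motion such that $f$ is not almost everywhere zero. Up to constants independent of $\sigma_g,\sigma_a>0$, we have $\kappa\asymp\sigma_g$ if the motion is not critical, and $\kappa\asymp\sigma_g+\sigma_g^2/\sigma_a$ if it is.
\end{prop}

\paragraph{Proof}
The function $\langle P,L_jc_t\rangle$ has zero mean and derivative $-e_j\cdot(f_t\times Pk_t)$. So $\Lambda_g$ is singular exactly when the motion is critical. By \eqref{tilde}, $\tr(\Lambda^{-1}\tilde\Lambda)\le12+\sigma_g^2\tr(\Lambda^{-1}\tilde\Lambda_g)$. This is bounded if $\Lambda_g$ is invertible, and is always $O(1+\sigma_g^2/\sigma_a^2)$.

If $\Lambda_g(P)=0$ with $P\ne0$, then $c_tP^T$ has the nonzero derivative $-f_t(Pk_t)^T$, so $\tilde\Lambda_g(P)>0$. Then $\tr(\Lambda^{-1}\tilde\Lambda)\ge\tilde\Lambda(P)/\Lambda(P)$, which is at least a constant times $\sigma_g^2/\sigma_a^2$. We conclude by \eqref{imuB}. $\blacksquare$

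\medskip
The condition $f_t\parallel p(t)$ is the steering law of fuel optimal flight in uniform gravity, $p$ being Lawden's primer vector \cite{lawden}. On flat Earth it also covers rest and constant velocity, the latter being the motion simulated in \cite{BB20}.

\begin{prop}[Gaussian horizon]\label{prop:horizon}
If $f_t$ is a constant vector of norm $g>0$, then for some $\vartheta\in[22,30]$,
\begin{equation}\label{horizon}
\boxed{\ \kappa^2=\vartheta\,\varepsilon^2+\frac25\Big(\frac T{T_*}\Big)^3,\qquad T_*=\Big(\frac{\sigma_a}{g\,\sigma_g^2}\Big)^{2/3}.\ }
\end{equation}
As $\varepsilon\to0$, we have $\dtv(\mu,\nu)\to0$ if and only if $T/T_*\to0$, and $\dtv(\mu,\nu)\to1$ if $T/T_*\to\infty$.
\end{prop}

\paragraph{Proof}
Take $f=ge_3$. With $\tau=T-t$, we have $c_t=ge_3\,(\tau-T/2,\ \tau^2/2-T^2/6)$. The three rows of $y_T$ are independent. The third has covariance $H_v$ and the other two have covariance $H_h$, where
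$$H_v=\sigma_a^2\begin{pmatrix}T&T^2/2\\T^2/2&T^3/3\end{pmatrix},\qquad H_h=H_v+g^2\sigma_g^2\begin{pmatrix}T^3/12&T^4/24\\T^4/24&T^5/45\end{pmatrix}.$$
In $\tilde\Lambda$, each row receives the sum of the covariances of the other two. Hence
$$\tr(\Lambda^{-1}\tilde\Lambda)=4+2\tr(H_v^{-1}H_h)+2\tr(H_h^{-1}H_v).$$
A direct computation gives $\tr(H_v^{-1}H_h)=2+g^2\sigma_g^2T^2/(10\sigma_a^2)$, and $0<\tr(H_h^{-1}H_v)\le2$. Inserting this in \eqref{imuB} gives \eqref{horizon}. The rest follows from Theorems \ref{thm:upper} and \ref{thm:lower}. $\blacksquare$

\medskip
At time $T_*$ the attitude uncertainty is $(\sigma_g\sigma_a/g)^{1/3}$, which tends to zero as the sensors improve. So a small attitude error does not justify the Gaussian model. Table \ref{tab} evaluates our formulas on an example. After five minutes the attitude is still known to one degree, but the leading term of the mean normalized squared error is $139$ instead of $9$.

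\begin{table}[ht]
\centering
\caption{Values of \eqref{horizon} for $g=9.81$, $\sigma_g=\sigma_a=10^{-3}$ (SI units).}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$T$ & $1$ s & $10$ s & $60$ s & $300$ s\\
\hline
$\varepsilon$ & $0.06^\circ$ & $0.18^\circ$ & $0.44^\circ$ & $0.99^\circ$\\
\hline
$\kappa$ & $0.008$ & $0.20$ & $2.9$ & $32$\\
\hline
$9+\kappa^2/8$ & $9.0$ & $9.0$ & $10.0$ & $139$\\
\hline
\end{tabular}
\end{table}

\begin{rem}[Keyframe spacing]
Split $[0,T]$ into factors of length $\Delta\le\sigma_a/(g\sigma_g)$. At constant specific force, \eqref{horizon} gives $\sum_k\kappa_k^2\le31\,\sigma_g^2T$. By Proposition \ref{prop:post}, the posterior built from Gaussian factors is then accurate to $O(\varepsilon)$ on average, even when $T$ is far beyond $T_*$.
\end{rem}

\section{Conclusion}

The number $\kappa$, computed from the Riccati covariance alone, bounds the error of the concentrated Gaussian on every Lie group. For preintegrated white noise with small covariance, on groups with no central circle, it also detects when the model fails. For IMUs with known biases and isotropic white noises, it yields an explicit horizon at constant specific force, and the covariance \eqref{plus} remains valid beyond that horizon while the attitude error is small. We have not evaluated the universal constants $C$, and the constants of Theorem \ref{thm:lower} come from compactness. Making them explicit, and treating uncertain gyroscope biases, remain open.

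\end{document}
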